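# The Critical Dimension Gap for Off-Manifold Adversarial Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperceptible adversarial attacks are often attributed to the gap between the ambient dimension $D$ and the intrinsic dimension $d$ of the data. We determine when this gap makes them an unavoidable consequence of margin maximization. For two-layer ReLU networks of any width, on many randomly labelled clusters near a $d$-dimensional subspace, we compute up to logarithms the largest margin compatible with each $\ell_2$ robustness radius. The answer changes at $D=3d$. If $D\le 3d$, optimal robustness costs essentially no margin. If $D>3d$, small label-independent displacements of the clusters make every network of nearly maximal margin vulnerable at almost every test point. These networks generalize perfectly and resist on-manifold attacks, yet polynomially smaller off-manifold attacks defeat them. Over a polynomial range of radii, adversarial training only moves these attacks to just outside the training radius.

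## 1 Introduction

A neural network can be accurate on test data and still change its prediction under a tiny perturbation (Szegedy et al., 2014). Some perturbations are *natural*: they move along the data towards another class and would eventually fool an oracle too. Others are *unnatural*: they leave the data manifold and keep the underlying signal intact. The dimpled manifold hypothesis (Shamir et al., 2021) holds that unnatural attacks are much the smaller, because the learned decision boundary runs alongside the data.

Haldar, Xing and Song (2024a) proposed the dimension gap $g=D-d$ as the cause. Their model consists of $d$-dimensional clusters, each displaced by a Gaussian shift. They proved that both kinds of attack exist at convergence. In $\ell_2$, however, their off-manifold bound is never of smaller order than their on-manifold bound. Follow-up work (Haldar et al., 2024b) expects max-margin networks to resist imperceptible attacks, and attributes those attacks to slow convergence instead.

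This leaves the basic question open. Does the dimension gap put margin and robustness in conflict, and how large must the gap be? We answer it for this cluster model with fixed dimensions and a growing number $k$ of clusters.

**Theorem 1.1 (Informal version of Theorem 4.3).** *The critical ambient dimension is $D=3d$.*

- *If $D\le3d$, then for every covariance of the shifts, one network attains both the optimal margin and the optimal robustness radius, up to logarithms.*
- *If $D>3d$, there is a polynomial range of shift sizes $\tau$ in which every network of nearly optimal margin has test accuracy $1$ and robust accuracy $o(1)$ against off-manifold attacks of size about $\tau k^{-1/D}$. Natural attacks need size about $k^{-1/d}$. The range includes values $\tau\ll k^{-1/d}$, for which the embedding is almost isometric.*

The conflict already occurs for a line in $\mathbb R^4$. The attack is explicit: give the test point the shift of a nearby cluster. A list of $\lceil\ln k\rceil$ candidates per cluster, chosen without seeing the labels or the network, works against all these networks. Theorem 1.1 follows from a formula for the whole margin–robustness trade-off (Theorem 4.2).

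## 2 Related Works

**Adversarial examples and low-dimensional data.** Tanay and Griffin (2016) and Khoury and Hadfield-Menell (2018) connect vulnerability to tilted boundaries and to codimension. Melamed et al. (2023) prove that off-manifold attacks exist when the data lie exactly in a subspace. Rabinovich and Weiss (2026) extend this to general architectures. Both results use weights left at their random initial values, which weight decay eventually removes. Our attacks occur at the optimum.

**Implicit bias and non-robustness.** Vardi et al. (2022), Frei et al. (2023), Haldar et al. (2024a) and Li et al. (2025) prove non-robustness for nearly orthogonal points or cluster means. They cover all KKT points or actual gradient descent trajectories, but need the dimension to exceed the number of clusters. We treat fixed dimensions, where the data are far from linearly separable. Our hypothesis is that the margin is within a polynomial factor of the global optimum. Neither hypothesis on the network implies the other.

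**Non-robust features and memorization.** Small predictive features can cause vulnerability (Ilyas et al., 2019), and minimum-norm linear models can memorize through many noise coordinates (Sagawa et al., 2020). Our shifts are independent of the labels and have boundedly many coordinates, so they offer no linear shortcut. Bubeck et al. (2020) study the weight norm needed for memorization in high dimension. Bubeck and Sellke (2021) show that robustness requires many parameters. Our obstruction holds at unlimited width.

**Approximation theory.** Siegel and Xu (2024) found the entropy exponent $\frac12+\frac3{2D}$ of norm-bounded shallow ReLU networks on a ball. Our covering lemma adapts their combination of local approximation and sampling, which builds on Maurey (see Pisier, 1981) and Makovoz (1996). Our construction uses a Sobolev embedding of Mao et al. (2024). The main new step bounds the cost of keeping only the *sign* of the output under attack, on even a small fraction of the data.

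## 3 Problem Setup

The dimensions $d<D$ are fixed and $k\to\infty$. Put $\delta=k^{-1/d}$ and $L=\lceil\ln k\rceil$. Constants $C$ do not depend on $k$ and may change from line to line. We write $a\lessapprox b$ if $a\le L^Cb$ for large $k$, and $a\approx b$ if this holds in both directions. "W.h.p." means with probability tending to one over the shifts and labels.

### 3.1 Data

Write $\mathbb R^D=\mathbb R^d\times\mathbb R^g$. The two factors are the *on-manifold* and *off-manifold* directions, and $P$ is the projection onto the second. Cluster $r\in[k]$ has a label $y_r\in\{\pm1\}$ and a centre
$$c_r=(\mu_r,\zeta_r),\qquad \zeta_r\overset{iid}{\sim}N\big(0,\operatorname{diag}(\sigma_{d+1}^2,\dots,\sigma_D^2)\big).$$
We set $\sigma_1=\dots=\sigma_d=1$. The shifts are *isotropic* if $\sigma_{d+1}=\dots=\sigma_D=\tau$.

Let $\nu$ be any distribution of on-manifold vectors of norm at most $\delta$, and let $\Xi$ be its support. The main example is the uniform distribution on the $d$-dimensional ball of radius $\delta$. A *nice example* is a point $c_r+\xi$ with $\xi\in\Xi$, labelled $y_r$. A test example has $r$ uniform and $\xi\sim\nu$.

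### 3.2 Data Interpretation

This is the model of Haldar et al. (2024a), rotated and scaled to have bounded diameter. We absorb the on-manifold part of each shift into $\mu_r$ and omit the ambient noise. An oracle that reads the first $d$ coordinates is immune to every off-manifold perturbation.

Suppose the shifts are isotropic with $\tau=\delta^s$ and $s>1$. Interpolating them by bumps of radius $8\delta$ places all clusters on the graph of one smooth map $\mathbb R^d\to\mathbb R^g$, with slope $O(L\tau/\delta)=o(1)$. The data then lie on a connected $d$-manifold that is almost isometric to a flat one. At the data, the off-manifold directions are exactly normal to it.

### 3.3 Neural Network

We consider networks of arbitrary finite width,
$$\mathcal N_\theta(x)=\sum_jv_j\,\phi(w_j^\top x+b_j),\qquad \phi(u)=\max(u,0).$$
On a training set $\mathcal S$, the normalized margin and its optimum are
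$$\gamma(\theta)=\frac{\min_{(x,y)\in\mathcal S}\,y\,\mathcal N_\theta(x)}{\frac12\|\theta\|^2},\qquad \gamma^*=\sup_\theta\gamma(\theta).$$
The *path norm* $\sum_j|v_j|\,\|(w_j,b_j)\|$ is at most $\frac12\|\theta\|^2$, with equality after rescaling each neuron. It bounds the Lipschitz constant. By compactness and Carathéodory's theorem, $\gamma^*$ is attained at width $|\mathcal S|+1$.

Several training procedures approach $\gamma^*$:

- Global minimizers of the logistic loss at that width do so as weight decay tends to zero (Wei et al., 2019).
- Infinite-width gradient flow does so under convergence and regularity assumptions (Chizat and Bach, 2020).
- Gradient descent on the neuron magnitudes, with directions fixed on a fine net, does so along its best iterates (Chizat and Bach, 2020, Proposition 6).

Our proofs use only the value of $\gamma(\theta)$.

Let $\operatorname{Acc}(\theta,\rho)$ be the probability that a test example satisfies $y\,\mathcal N_\theta(x+z)\ge0$ for all $\|z\|\le\rho$. Define $\operatorname{Acc}_\perp$ and $\operatorname{Acc}_\parallel$ by restricting $z$ to off-manifold and on-manifold directions.

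### 3.4 Length Scales

For $\alpha\in[\sigma_D,1]$, let $t_\alpha$ be the unique solution of
$$\prod_{i=1}^D\max\Big\{1,\frac{\min(\sigma_i,\alpha)}{t_\alpha}\Big\}=k. \tag{1}$$
This is the spacing of $k$ points in a box with sides $\min(\sigma_i,\alpha)$. In particular, $h=t_1\ge\delta$ is, up to logarithms, the typical distance to the other class. We call it the *oracle radius*. For $0\le\rho\le h$, define
$$e_\alpha=\frac{t_\alpha^{3/2}}{\alpha^{1/2}},\qquad \Gamma(\rho)=\frac1{\sqrt k}\max\{e_\alpha:\ \sigma_D\le\alpha\le1,\ t_\alpha\ge\rho\}. \tag{2}$$

### 3.5 Assumptions

We assume the following throughout.

- **(A1)** The means are deterministic, with $\|\mu_r\|\le R_0$ for a constant $R_0$ and $\|\mu_r-\mu_q\|\ge16\delta$ for $q\ne r$.
- **(A2)** For $i>d$, $\sigma_i=\delta^{s_i}$ with fixed $0<s_{d+1}\le\dots\le s_D$. If $d=1$, we also require $s_2\ge1$.
- **(A3)** The labels are independent uniform signs, independent of the shifts.
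- **(A4)** The training set consists of finitely many nice examples. In each cluster, their deviations $\xi$ form a $k^{-3}$-net of $\Xi$.

A grid satisfies (A1). Condition (A3) makes the target complex but adds no label noise, since training and test points share their cluster's label. Condition (A4) rules out a shortage of data. It holds with $k$ samples if $\Xi=\{0\}$, and w.h.p. with $k^{3d+1}$ independent samples if $\nu$ is uniform.

## 4 Main Results

We first record that the networks of interest behave correctly on the manifold.

**Theorem 4.1.** *Every network with $\gamma(\theta)\ge2k^{-3}$ labels every nice example correctly. If $\nu$ is uniform on the ball, then also $\operatorname{Acc}_\parallel(\theta,\delta/L)\ge1-d/L$.*

Since $\Gamma\ge k^{-2}$ (Lemma C.1), this covers all the large-margin networks below. The next theorem shows that $\Gamma(\rho)$ is the largest margin compatible with robustness at radius $\rho$.

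**Theorem 4.2 (Margin–robustness trade-off).** *Let $\rho=\rho(k)\in[0,h]$. W.h.p. the following hold.*

*(a) $\gamma^*\approx\Gamma(0)$.*

*(b) Some network has $\gamma(\theta)\gtrapprox\Gamma(\rho)$ and $\operatorname{Acc}(\theta,\rho/L)\ge1-1/L$. It satisfies the same margin bound at every point within distance $\min(\rho,\delta)$ of a nice example.*

*(c) Every network with $\gamma(\theta)\ge2L^{18}\,\Gamma(\rho)$ has $\operatorname{Acc}_\perp(\theta,L^7\rho)\le10/L$. The attacks can be taken from a list of at most $L$ perturbations per cluster that depends only on the centres.*

Parts (b) and (c) show that protecting one percent of the test distribution off the manifold costs as much as protecting almost all of it in every direction.

For isotropic shifts, set
$$\kappa=\frac{3g}{2D},\qquad\beta=\frac g{2d}-1,\qquad\rho_*=\tau k^{-1/D},\qquad\Pi=\frac{\tau}{\max(\tau,\delta)^\kappa}.$$
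The conditions $D>3d$, $\kappa>1$ and $\beta>0$ are equivalent. When they hold,
$$\Gamma(\rho)=k^{-\frac12-\frac3{2D}}\max\Big\{\max(\tau,\delta)^\kappa,\ \tau\min(1,\rho_*/\rho)^\beta\Big\}. \tag{3}$$

**Theorem 4.3 (Critical gap).**

*(i) Let $D\le3d$, with any covariance allowed by (A2). W.h.p. some network has $\gamma(\theta)\gtrapprox\gamma^*$ and $\operatorname{Acc}(\theta,h/L)\ge1-1/L$.*

*(ii) Let $D>3d$, with isotropic shifts of size $\tau=\delta^s$ and $s<\kappa$. Then $\Pi$ is a positive power of $k$. Fix $\eta>0$ and let $1\le Q\le k^{-\eta}\Pi$. W.h.p. every network with $\gamma(\theta)\ge\gamma^*/Q$ labels all nice examples correctly and satisfies*
$$\operatorname{Acc}_\perp\big(\theta,\ L^CQ^{1/\beta}\rho_*\big)\le10/L.$$
*Moreover, every network with $\operatorname{Acc}_\perp(\theta,h/L)>10/L$ has $\gamma(\theta)\lessapprox\gamma^*/\Pi$.*

*(iii) If $D>3d$ and the shifts are isotropic with $s\ge\kappa$, the conclusion of (i) holds.*

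By Theorem 4.2(b), the radius in (ii) is sharp up to logarithmic factors in the margin and the radius.

**Rate comparison with Haldar et al. (2024a).** With balanced classes, their $\ell_2$ bounds have order $d/\sqrt{kg\tau^2}$ off the manifold and $\sqrt{d/k}$ on it. Since they assume $\tau^2=O(d/D)$, the ratio of these bounds stays bounded below. In Theorem 4.3(ii), with uniform clusters and $Q=1$, the ratio of the off-manifold to the on-manifold attack strength at most test points is
$$\lessapprox\ \rho_*/\delta=\delta^{\,s-g/D}.$$
This vanishes polynomially when $s>g/D$. As $s\uparrow\kappa$ the exponent tends to $g/(2D)$, which increases with the gap. For example, take $d=1$, $D=6$ and $\tau=k^{-7/6}$. Natural attacks need size about $k^{-1}$, while unnatural attacks of size about $k^{-4/3}$ succeed.

**Volatile weights.** The transition is also visible in the exact maximizer, on both sides of the threshold. Haldar et al. (2024a) call $Pw_j$ the volatile part of a neuron. Couple different shift sizes by $\zeta_r=\delta^s\zeta_r^0$, with $\zeta_r^0$ standard Gaussian and the labels and training deviations fixed. For any exact maximizer at exponent $s$, let
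$$\chi(s)=\frac{\sum_j\|Pw_j\|^2}{\sum_j\|(w_j,b_j)\|^2}\in[0,1].$$

**Corollary 4.4.** *Let $\Lambda(s)=\min(s,\kappa s,\kappa)$. For fixed $s'<s''$ allowed by (A2), w.h.p.*
$$\int_{s'}^{s''}\chi(s)\,ds=\Lambda(s'')-\Lambda(s')+O\Big(\frac{\ln\ln k}{\ln k}\Big).$$

Consider the almost isometric range $s>1$. If $D\le3d$, then $\chi\to0$ locally in measure. If $D>3d$, then $\chi\to1$ in measure on $(1,\kappa)$. There the maximizer puts almost all its first-layer weight in directions that contain no intrinsic signal.

**Adversarial training.** Define the robust margin $\gamma_\epsilon(\theta)$ like $\gamma(\theta)$, with the minimum also taken over all perturbations of norm at most $\epsilon$.

**Corollary 4.5.** *In the setting of Theorem 4.3(ii), let $\rho_*\le\epsilon\le\min(\delta,\ k^{-\eta}\rho_*\Pi^{1/\beta})$. W.h.p. every network with $\gamma_\epsilon(\theta)\ge\frac12\sup\gamma_\epsilon$ has $\operatorname{Acc}_\perp(\theta,L^C\epsilon)\le10/L$.*

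## 5 Discussion and Conclusion

The dimension gap can force unnatural attacks at the optimum, with unlimited width and ample data. In this model a conflict between margin and robustness is possible exactly when $D>3d$.

**Adversarial training.** Haldar et al. (2024a) suggest that adversarial training removes unnatural attacks because it makes the training set full-dimensional. Corollary 4.5 shows that full dimension is not enough. The attacks reappear just beyond the training radius, still polynomially below the oracle radius.

**Scope.** Our results concern global and approximately global margin maximizers. They do not cover every KKT point that finite-width gradient flow might reach (Lyu and Li, 2020). For $D\le3d$ we prove that robustness is essentially free, but not that the exact maximizer is robust. The statements are asymptotic in $k$, and we have not optimized the logarithms. Deeper networks and manifolds with large-scale curvature are not treated.

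## References

- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
- L. Chizat, F. Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. arXiv:2002.04486.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro (2023). The double-edged sword of implicit bias. arXiv:2303.01456.
- R. Haldar, Y. Xing, Q. Song (2024a). Effect of ambient-intrinsic dimension gap on adversarial vulnerability. arXiv:2403.03967.
- R. Haldar, Y. Xing, Q. Song, G. Lin (2024b). Adversarial vulnerability as a consequence of on-manifold inseparability. arXiv:2410.06921.
- A. Ilyas et al. (2019). Adversarial examples are not bugs, they are features. NeurIPS.
- M. Khoury, D. Hadfield-Menell (2018). On the geometry of adversarial examples. arXiv:1811.00525.
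- B. Li, Z. Pan, K. Lyu, J. Li (2025). Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. ICLR.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Y. Makovoz (1996). Random approximants and neural networks. J. Approx. Theory 85.
- T. Mao, J. Siegel, J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
- O. Melamed, G. Yehudai, G. Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle.
- E. Rabinovich, Y. Weiss (2026). Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210.
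- S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang (2020). An investigation of why overparameterization exacerbates spurious correlations. ICML.
- A. Shamir, O. Melamed, O. BenShmuel (2021). The dimpled manifold model of adversarial examples in machine learning. arXiv:2106.10151.
- J. Siegel, J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math. 24.
- C. Szegedy et al. (2014). Intriguing properties of neural networks. ICLR.
- T. Tanay, L. Griffin (2016). A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690.
- G. Vardi, G. Yehudai, O. Shamir (2022). Gradient methods provably converge to non-robust networks. NeurIPS.
- C. Wei, J. Lee, Q. Liu, T. Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS.

# Appendix

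## A Proof Sketch

1. Fit the labels with one bump per cluster, of thickness $t_\alpha$ across the manifold and length $t_\alpha/\alpha$ along it. This costs path norm about $\sqrt k\cdot t_\alpha^{-1}\cdot(\alpha/t_\alpha)^{1/2}$. The second factor is the slope. The third is the square root of the number of bumps that fit along a line.

2. Decreasing $\alpha$ flattens the bumps and stacks them in the off-manifold directions. The slope rises and the third factor falls. For isotropic shifts, stacked bumps have $t_\alpha\propto\alpha^{d/D}$, so the cost scales as $\alpha^{(1-3d/D)/2}$. Flattening pays exactly when $D>3d$.

3. For the converse, group nearby clusters into blocks. In each block, form the matrix of outputs obtained by combining the signal of cluster $q$ with the shift of cluster $r$. For a large-margin network, all these matrices can be approximately described with $o(k)$ bits, up to adding a constant to each column.

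4. So few bits cannot record which shift belongs to which signal. A robust positive row would have to exceed the true entry in every negative column. A permutation argument shows that few rows can do so.

## B Definitions and Shorthands

Fix $\alpha_0\in[\sigma_D,1]$. Put $K=L^6$ and $\bar e=\max_{\alpha_0\le\alpha\le1}e_\alpha$.

**Levels and boxes.** The *levels* are the numbers $2^j\alpha_0\le1$ with $j\ge0$. There are at most $CL$ of them. At level $\alpha$, tile $\mathbb R^D$ by axis-parallel boxes whose $i$th side is $Kt_\alpha\max(1,\sigma_i/\alpha)$.

**Neurons.** For a unit vector $\omega=(w,b)\in\mathbb R^{D+1}$, write
$$\omega(x)=w^\top x+b,\qquad \varsigma(\omega)=\max_i\sigma_i|w_i|.$$
If $\varsigma\ge\alpha_0$, the level of $\omega$ is the largest level $\alpha\le\varsigma$. Otherwise $\omega$ is called *flat*, and its level is $\alpha_0$. In both cases $\varsigma<2\alpha$. Hence $\omega(x)$ varies by at most $W_\alpha=2DKt_\alpha$ on a box of its level. Let $\mathcal W$ be a fixed $k^{-3}$-net of the unit sphere, with $|\mathcal W|\le k^C$.

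**Blocks.** In each box of level $\alpha_0$, list by index the clusters whose centres lie in it. Cut the list into *blocks* of exactly $L$ clusters and discard the remainder.

**Swap attacks.** Let $I=\{i:\sigma_i<\alpha_0\}$, which contains only off-manifold coordinates. For $q,r$ in the same block, let $X_{qr}(\xi)$ be the point $c_q+\xi$ with its $I$-coordinates replaced by those of $c_r$. This perturbation has norm at most $\sqrt DKt_{\alpha_0}\le L^7t_{\alpha_0}$.

## C Proofs

All statements are for sufficiently large $k$.

**Lemma C.1 (Properties).** *For $\sigma_D\le\alpha\le\alpha'\le1$,*
$$\alpha\delta\le t_\alpha\le\alpha k^{-1/D},\qquad t_{\alpha'}\ge(\alpha'/\alpha)^{d/D}t_\alpha,\qquad\Gamma\ge k^{-2}.$$
*For isotropic shifts, $\Gamma(0)=k^{-1/2-3/(2D)}\delta^{\Lambda(s)}$, and (3) holds if $D>3d$.*

*Proof.* The first $d$ factors of (1) equal $\alpha/t_\alpha$, and the others lie between $1$ and this value. This gives the first claim.

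Let $a=\alpha'/\alpha$ and replace $(\alpha,t_\alpha)$ by $(a\alpha,a^{d/D}t_\alpha)$ in (1). Each of the first $d$ factors is multiplied by $a^{g/D}$. Each of the other $g$ factors is multiplied by at least $a^{-d/D}$. The product is therefore at least $k$, which gives the second claim. The third follows from $e_1\ge\delta^{3/2}\ge k^{-3/2}$.

In the isotropic case, solving (1) gives
$$t_\alpha=\max\{\alpha\delta,\ \rho_*(\alpha/\tau)^{d/D}\},\qquad e_\alpha=k^{-3/(2D)}\,\alpha\max(\delta,\tau/\alpha)^\kappa.$$
Since $\ln e_\alpha$ is convex in $\ln\alpha$, the maximum in (2) occurs at $\alpha=1$ or at the smallest admissible $\alpha$.

For $\rho\le\rho_*$, the smallest value is $\tau$, which gives the formula for $\Gamma(0)$. For $\rho_*\le\rho\le\min(\tau,h)$, it is $\tau(\rho/\rho_*)^{D/d}$, where $e_\alpha=e_\tau(\rho_*/\rho)^\beta$. If $\tau<h$, the maximum already occurs at $\alpha=1$ when $\rho=\tau$, and it stays there for larger $\rho$. This proves (3). ∎

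### C.1 High Probability Statements

**Lemma C.2.** *W.h.p. the shifts satisfy the following.*

- *(E1) $|(c_r)_i|\le L\sigma_i$ for all $r$ and $i$.*
- *(E2) At each level, at most $Ck/K$ boxes contain a centre.*
- *(E3) For each $\omega\in\mathcal W$ of level $\alpha$ with $\varsigma>0$, at most $CkKt_\alpha/\varsigma$ indices $q$ satisfy $|\omega(c_q)|\le W_\alpha$.*

*Proof.* (E1) follows from Gaussian tails and a union bound.

Given (E1), the number of occupied intervals along axis $i$ is at most $2+2(L/K)\min(\sigma_i,\alpha)/t_\alpha$. This is at most four times the $i$th factor of (1). Along the first axis, the number is at most $2+2R_0\alpha/(Kt_\alpha)\le C\alpha/(Kt_\alpha)$, because $\alpha/t_\alpha\ge k^{1/D}$. Multiplying these bounds gives (E2).

The count in (E3) is a sum of independent indicators. We claim that its mean is at most $CkW_\alpha/\varsigma$. If $\varsigma$ is attained at some $i>d$, then $\omega(c_q)$ has density at most $1/\varsigma$, and the claim follows.

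Otherwise, since the shifts have a common law, the mean equals
$$\mathbb E_\zeta\,\#\{q:|\omega(\mu_q,\zeta)|\le W_\alpha\}.$$
For fixed $\zeta$, these $\mu_q$ lie in a slab of width $2W_\alpha/\varsigma\ge\delta$. By (A1) and a volume comparison, there are at most $CkW_\alpha/\varsigma$ of them.

Finally, $kW_\alpha/\varsigma\ge kK\delta\ge K$. Apply the Chernoff bound $\Pr(Z\ge m)\le2^{-m}$, valid for $m\ge6\,\mathbb EZ$, and take a union bound over $\mathcal W$. ∎

By (E2), forming blocks discards at most $Ck/L^5$ clusters. Taking $\alpha_0=1$ and using (A3), almost every test example lies within $L^7h$ of an oppositely labelled nice example. The radius in Theorem 4.3(i) is therefore optimal up to logarithms.

### C.2 Generalisation and Robust Networks

**Proof of Theorem 4.1.** The function $\mathcal N_\theta/(\frac12\|\theta\|^2)$ is $1$-Lipschitz. By (A4), every nice example satisfies
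$$\frac{y\,\mathcal N_\theta(x)}{\frac12\|\theta\|^2}\ge\gamma(\theta)-k^{-3}\ge\frac{\gamma(\theta)}2. \tag{4}$$
For uniform $\nu$, we have $\|\xi\|\le\delta(1-1/L)$ with probability at least $1-d/L$. On this event, every on-manifold perturbation of norm at most $\delta/L$ produces another nice example. ∎

We use the following case of Theorem 1 of Mao et al. (2024). *On the unit ball of $\mathbb R^D$, every $F\in C_c^\infty(\mathbb R^D)$ is a uniform limit of two-layer ReLU networks of path norm at most $C\|F\|_{H^{(D+3)/2}(\mathbb R^D)}$.*

Fix a smooth function $\psi$, supported in the open unit ball, that equals $1$ on the closed ball of radius $\frac12$.

**Lemma C.3.** *Let $F=\sum_{r=1}^m\pm\psi((x-p_r)/\lambda)$, where $\lambda\le1$ and the summands have disjoint supports. On the unit ball, $F$ is a uniform limit of networks of path norm at most $C\sqrt m\,\lambda^{-3/2}$.*

*Proof.* Disjointness gives $\|F\|_{H^j}^2\le Cm\lambda^{D-2j}$ for $j=0$ and $j=D+3$. By Cauchy–Schwarz in Fourier space,
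$$\|F\|_{H^{(D+3)/2}}^2\le\|F\|_{L^2}\|F\|_{H^{D+3}}\le Cm\lambda^{-3}.\qquad∎$$

**Proof of Theorem 4.2(b).** Choose $\alpha$ attaining the maximum in (2). Write $t=t_\alpha\ge\rho$ and $\ell=t/\alpha\in[\delta,k^{-1/D}]$, so that $e_\alpha^2=\ell t^2$.

*Step 1: disjoint bumps.* For $\lambda\in\{\ell,\ell/2,\ell/4,\dots\}$, put $\underline\lambda=\min(\lambda,t)$. Let $E(\lambda)$ be the open axis-parallel ellipsoid centred at the origin with semi-axes
$$8\lambda\quad(i\le d),\qquad 8\underline\lambda\max(1,\sigma_i/\alpha)\quad(i>d).$$
Let $\lambda_r$ be the largest $\lambda$ for which $c_r+2E(\lambda)$ contains no other centre. By (A1), $\lambda_r>\delta/2$, so the $\lambda_r$ take at most $CL$ values. The ellipsoids $E(\lambda)$ are nested, so the sets $c_r+E(\lambda_r)$ are disjoint.

Let $T_\lambda$ be the positive diagonal map taking $E(\lambda)$ to the ball of radius $8\lambda$. Define
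$$F(x)=\sum_ry_r\,\psi\Big(\frac{T_{\lambda_r}(x-c_r)}{8\lambda_r}\Big).$$
The closure of $\frac14E(\lambda_r)$ contains both $\Xi$ and the ball of radius $2\min(\lambda_r,t)$. Hence
$$F(c_r+\xi+z)=y_r\qquad\text{for }\xi\in\Xi,\ \|z\|\le2\min(\lambda_r,t). \tag{5}$$

*Step 2: small bumps are rare.* We claim that for $\lambda>\delta/2$,
$$\Pr(\lambda_r\le\lambda)\le C(\lambda/\ell)^d\,\underline\lambda/t. \tag{6}$$
This is trivial for $\lambda=\ell$. For $\lambda<\ell$, the event requires another centre in $c_r+2E(2\lambda)$. By (A1), at most $Ck\lambda^d$ means are close enough. Each has a close enough shift with probability at most
$$C\prod_{i>d}\min\Big\{1,\frac{\underline\lambda}{\min(\sigma_i,\alpha)}\Big\}.$$
With $t$ in place of $\underline\lambda$, the product equals $1/(k\ell^d)$ by (1). This is less than $1$, because $\ell\ge2\lambda>\delta$. So at least one factor is less than $1$, and replacing $t$ by $\underline\lambda$ multiplies that factor by $\underline\lambda/t$. This proves (6).

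*Step 3: the norm.* Let $U$ be the set of points within distance $t$ of a nice example. We have $\|T_\lambda\|\le\lambda/\underline\lambda\le1/\alpha$. For $i>d$, the $i$th diagonal entry of $T_\lambda$ is also at most $1/\sigma_i$. On (E1), the set $T_\lambda U$ therefore lies in a ball of radius $CL$ about the origin.

Let $k_\lambda=\#\{r:\lambda_r=\lambda\}$. Apply Lemma C.3 to the bumps of each size, in the coordinates $T_\lambda x/(CL)$. Precomposing a network with a linear map $T$ multiplies its path norm by at most $\max(1,\|T\|)$. We obtain a network $f$ with $|f-F|\le\frac12$ on $U$ and path norm
$$\lessapprox\sum_\lambda\Big(\frac{k_\lambda}{\lambda\,\underline\lambda^2}\Big)^{1/2}.$$
By (6),
$$\mathbb E\,\frac{k_\lambda}{\lambda\,\underline\lambda^2}\le\frac{Ck}{\ell t^2}\Big(\frac\lambda\ell\Big)^{d-1}\frac t{\underline\lambda}\le\frac{Ck}{e_\alpha^2}.$$
For $d\ge2$, the last step uses $\lambda t/(\ell\underline\lambda)=\max(\lambda,t)/\ell\le1$. For $d=1$, it uses $t\le h=\delta<2\lambda$, which follows from (A2).

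By Jensen's and Markov's inequalities, the path norm is w.h.p. $\lessapprox\sqrt k/e_\alpha=1/\Gamma(\rho)$. After rescaling the neurons, (5) gives the stated margin under all perturbations of norm at most $\min(\delta,t)$.

Finally, (6) gives $\Pr(\lambda_r<t/L)\le C/L^2$. So w.h.p. at most $k/L$ clusters have $\lambda_r<t/L$. By (5), all the others are robust at radius $t/L\ge\rho/L$. ∎

### C.3 Existence of Adversarial Perturbations

Let $\|\cdot\|_2$ be the $L^2$ norm obtained by choosing a uniform block, independent uniform members $q,r$ of it, and $\xi\sim\nu$. On (E2), each value of $q$ has probability at most $2/k$.

**Lemma C.4 (Covering up to column constants).** *Assume (E1)–(E3). There is a family $\mathcal H$ of functions $H_{qr}(\xi)$, depending only on the centres, with $\ln|\mathcal H|\le Ck/L^4$ and the following property. For every network $f$ of path norm at most $B=\sqrt k/(K^3\bar e)$, there are $H\in\mathcal H$ and numbers $a_r$ such that*
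$$\big\|f(X_{qr}(\xi))-a_r-H_{qr}(\xi)\big\|_2\le C/K.$$

*Proof.* Abbreviate $X=X_{qr}(\xi)$. Write $f=\sum_jv_j\phi(\omega_j(\cdot))$ with unit vectors $\omega_j$ and $\sum_j|v_j|\le B\le k^2$. The points $X$ are uniformly bounded, so moving each $\omega_j$ to the net changes $f(X)$ by at most $C/k$. We may thus assume $\omega_j\in\mathcal W$.

*Step 1: one neuron.* Fix $\omega\in\mathcal W$ of level $\alpha$. Let $\iota_q=1$ if $\omega$ is positive at the midpoint of the level-$\alpha$ box containing $c_q$, and let $\iota_q=0$ otherwise. The function $\varphi_q(u)=\phi(u)-\iota_qu$ is $1$-Lipschitz and vanishes at $0$. Define
$$R_\omega=\begin{cases}\varphi_q(\omega(X))&\text{if }\omega\text{ is not flat},\\[2pt] \varphi_q(\omega(X))-\varphi_r(\omega(c_r))&\text{if }\omega\text{ is flat}.\end{cases}$$
In the flat case, $c_q$ and $c_r$ share a box of level $\alpha_0$, so $\varphi_q=\varphi_r$.

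By Lemma C.1,
$$|\omega(X)-\omega(c_q)|\le2\sqrt d\,\alpha\delta+\sqrt DKt_{\alpha_0}\le W_\alpha.$$
Suppose $|\omega(c_q)|>W_\alpha$. Then $\omega$ has one sign at $X$ and throughout the box of $c_q$, so $R_\omega=0$. By (E3), the remaining event has probability at most $CKt_\alpha/\varsigma$.

If $\omega$ is not flat, then $|R_\omega|\le2W_\alpha$ and $\varsigma\ge\alpha$. Hence
$$\|R_\omega\|_2^2\le CK^3t_\alpha^3/\alpha\le CK^3\bar e^2.$$

Now let $\omega$ be flat. The points $X$ and $c_r$ agree on $I$. In each coordinate $i\notin I$ they differ by at most $2Kt_{\alpha_0}\sigma_i/\alpha_0$, where we use $\delta\le t_{\alpha_0}/\alpha_0$. So $|R_\omega|\le CKt_{\alpha_0}\varsigma/\alpha_0$. This vanishes if $\varsigma=0$, and otherwise
$$\|R_\omega\|_2^2\le C\Big(\frac{Kt_{\alpha_0}\varsigma}{\alpha_0}\Big)^2\frac{Kt_{\alpha_0}}\varsigma\le CK^3\frac{t_{\alpha_0}^3}{\alpha_0}\le CK^3\bar e^2.$$

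*Step 2: the network.* Summing over neurons gives
$$f(X)=a_r+\sum_\alpha A_{\alpha,q}(X)+\sum_jv_jR_{\omega_j}.$$
Here $a_r$ collects the terms subtracted for flat neurons. Each $A_{\alpha,q}$ is affine, has coefficients bounded by $k^2$, and depends on $q$ only through the level-$\alpha$ box of $c_q$.

Round these coefficients to multiples of $1/k$. The error is at most $CL/k$. By (E2), there are at most $\exp(CL^2k/K)$ possible outcomes.

The last sum is the mean of a random element of $\{0\}\cup\{\pm BR_\omega:\omega\in\mathcal W\}$. The average of $m=\lceil k/K\rceil$ independent copies has expected squared error at most
$$CB^2K^3\bar e^2/m\le C/K^2.$$
Some such average therefore has error at most $C/K$. There are at most $(2|\mathcal W|+1)^m\le\exp(CLk/K)$ averages.

Let $\mathcal H$ consist of all sums of a rounded affine part and one such average. ∎

**Lemma C.5 (Few rows survive).** *Fix a real $L\times L$ matrix $H$. Let $u$ be a uniform permutation of $[L]$ and let $y_1,\dots,y_L$ be uniform signs, all independent. Define*
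$$S_+=\{q:H_{qr}>H_{u(r)r}\text{ whenever }y_r=-1\},\qquad S_-=\{q:H_{qr}<H_{u(r)r}\text{ whenever }y_r=1\}.$$
*Then $\mathbb E|S_+\cup S_-|\le8$.*

*Proof.* Condition on the signs and let $r_1,\dots,r_m$ be the negative columns. Reveal $u(r_1),u(r_2),\dots$ in order. Let $V_i$ be the set of rows satisfying the inequalities for the first $i$ of these columns. The inequalities are strict, so $V_i$ contains none of $u(r_1),\dots,u(r_i)$.

Each $q'\in V_i$ is therefore chosen as $u(r_{i+1})$ with conditional probability at least $1/L$. This choice removes every $q\in V_i$ with $H_{qr_{i+1}}\le H_{q'r_{i+1}}$. At least $|V_i|^2/2$ ordered pairs $(q,q')$ satisfy this inequality. By Jensen's inequality, $n_i=\mathbb E|V_i|$ obeys
$$n_0=L,\qquad n_{i+1}\le n_i-\frac{n_i^2}{2L}.$$
The right side is increasing in $n_i\in[0,L]$, so induction gives $n_i\le2L/(i+2)$.

Since $m$ is binomial with parameters $(L,\frac12)$, we have $\mathbb E\frac1{m+1}\le\frac2{L+1}$. Thus $\mathbb E|S_+|\le4$. The same argument applies to $S_-$. ∎

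**Proof of Theorem 4.2(c) and (a).** Let $\alpha_0$ be the smallest $\alpha\in[\sigma_D,1]$ with $t_\alpha\ge\rho$. Then $\Gamma(\rho)=\bar e/\sqrt k$.

*Step 1: shuffle the data.* Independently of the data, draw a uniform permutation $u$ of each block. Give cluster $u(r)$ the label $y_r$ and the $I$-coordinates of $c_r$, and keep its other coordinates.

The shuffled data have the same blocks and the same law as the original data. To see this, condition on the level-$\alpha_0$ box of every centre, which determines the blocks. The boxes are products and the covariance is diagonal. So within a block, the pairs consisting of the $I$-coordinates and the label are i.i.d. and independent of all remaining coordinates.

It suffices to prove (c) for the shuffled data. Keep the notation $X_{qr}(\xi)$ from the original centres. Within a block, the shuffled nice examples are $X_{u(r)r}(\xi)$, with labels $y_r$. The swap attacks on cluster $q$ lead to the points $X_{qr}(\xi)$.

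*Step 2: a uniform bound on survivors.* Condition on original shifts satisfying (E1)–(E3). This fixes $\mathcal H$ and leaves $u$ and the labels random. For $H\in\mathcal H$ and a block, apply Lemma C.5 to the matrix $H(\xi)$ and set
$$Z=\mathbb E_\xi|S_+\cup S_-|/L\in[0,1].$$
These variables are independent across blocks and have mean at most $8/L$. There are at least $k/(2L)$ blocks. By Hoeffding's inequality, their average exceeds $9/L$ with probability at most $\exp(-k/L^3)$. Since $\ln|\mathcal H|\le Ck/L^4$, w.h.p. the average is at most $9/L$ for every $H\in\mathcal H$.

*Step 3: robust examples are survivors.* Suppose $\gamma(\theta)\ge2L^{18}\Gamma(\rho)=2/B$. By (4), a positive multiple $f$ of $\mathcal N_\theta$ has path norm at most $B$ and satisfies $yf\ge1$ on all shuffled nice examples. Take $H$ and $a_r$ from Lemma C.4.

Call a pair (block, $\xi$) *good* if all $L^2$ errors $|f(X_{qr}(\xi))-a_r-H_{qr}(\xi)|$ are less than $\frac12$. By Markov's inequality, the other pairs have probability at most $CL^2/K^2$.

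Consider a good pair, and a positive cluster $q$ whose example survives all swap attacks. For every $r$ with $y_r=-1$,
$$f(X_{qr}(\xi))\ge0,\qquad f(X_{u(r)r}(\xi))\le-1.$$
Subtracting cancels $a_r$ and gives $H_{qr}(\xi)>H_{u(r)r}(\xi)$. Thus $q\in S_+$. In the same way, a surviving negative cluster lies in $S_-$.

Including the discarded clusters, the surviving test mass is at most
$$9/L+CL^2/K^2+C/L^5\le10/L. \tag{7}$$

*Step 4: conclusion.* If $\alpha_0>\sigma_D$, continuity gives $t_{\alpha_0}=\rho$. The swap attacks then have norm at most $L^7\rho$, which proves (c).

If $\alpha_0=\sigma_D$, then $I$ is empty and every swap attack is zero. All examples would survive, contradicting (7). So no network has margin at least $2L^{18}\Gamma(0)$, and (c) holds vacuously. This also proves the upper bound in (a). The lower bound is (b) with $\rho=0$. ∎

### C.4 The Critical Gap

**Proof of Theorem 4.3.** By Lemma C.1,
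$$e_{\alpha'}\ge(\alpha'/\alpha)^{(3d/D-1)/2}\,e_\alpha\qquad(\alpha'\ge\alpha).$$
If $D\le3d$, then $e_\alpha$ is nondecreasing, so $\Gamma(h)=\Gamma(0)$. Part (i) follows from Theorem 4.2(a) and (b). If $D>3d$ and $s\ge\kappa$, the first term of (3) dominates for all $\rho$, and (iii) follows in the same way.

In (ii), $\Pi=\delta^{\,s-\kappa\min(s,1)}$ is a positive power of $k$. Formula (3) reads
$$\Gamma(\rho)=\Gamma(0)\max\{\Pi^{-1},\ \min(1,\rho_*/\rho)^\beta\}. \tag{8}$$
By (2), $\Gamma(h)=e_1/\sqrt k=\Gamma(0)/\Pi$, so $\rho_*\Pi^{1/\beta}\le h$.

Take $\rho=\rho_*(L^aQ)^{1/\beta}$ for a constant $a$. Since $L^aQ\le\Pi$, we have $\rho\le h$ and $\Gamma(\rho)=\Gamma(0)/(L^aQ)$. For large enough $a$, Theorem 4.2(a) gives $\gamma^*/Q\ge2L^{18}\Gamma(\rho)$. Theorems 4.1 and 4.2(c) now give the first assertion.

For the second, apply Theorem 4.2(c) with $\rho=h/L^8$. By (8), $\Gamma(h/L^8)\lessapprox\Gamma(0)/\Pi$. ∎

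**Proof of Corollary 4.4.** Let $B(s)=1/\gamma^*$ at exponent $s$. Scale a maximizer so that its smallest training value of $y\,\mathcal N_\theta$ is $1$. Optimality forces $|v_j|=\|(w_j,b_j)\|$.

Changing $s$ to $s+x$ and multiplying every $Pw_j$ by $\delta^{-x}$ leaves all training outputs unchanged. Hence
$$B(s+x)\le G(x):=\sum_j|v_j|\sqrt{\|w_j-Pw_j\|^2+b_j^2+\delta^{-2x}\|Pw_j\|^2},$$
with equality at $x=0$.

Since $G(x)\le\delta^{-|x|}G(0)$, the function $\ln B$ is Lipschitz. Wherever it is differentiable, it has the same derivative as the upper bound that touches it:
$$(\ln B)'(s)=G'(0)/G(0)=\chi(s)\ln(1/\delta).$$
This holds for every choice of maximizer. Integrate over $[s',s'']$, and apply Theorem 4.2(a) and Lemma C.1 at the two endpoints. ∎

**Proof of Corollary 4.5.** Since $\epsilon\le\delta$, Theorem 4.2(b) gives $\sup\gamma_\epsilon\gtrapprox\Gamma(\epsilon)$. Thus the networks in question satisfy $\gamma(\theta)\ge\gamma_\epsilon(\theta)\gtrapprox\Gamma(\epsilon)$.

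For any constant $a$, the assumed range of $\epsilon$ and (8) give $L^a\epsilon\le h$ and $\Gamma(L^a\epsilon)=L^{-a\beta}\Gamma(\epsilon)$. Choose $a$ large enough that $\gamma(\theta)\ge2L^{18}\Gamma(L^a\epsilon)$, and apply Theorem 4.2(c). ∎
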